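# ON THE RANK OF THE MATCHING POLYTOPE UNDER SEMIDEFINITE LIFTINGS WITH PRODUCTS OF DERIVED INEQUALITIES

Claude

*Autonomous unpublished manuscript*

#### Abstract

Stephen and Tunçel showed that the Lovász-Schrijver procedure $N_+$, started from the non-negativity and degree constraints, takes $n$ iterations to reach the matching polytope of the clique on $2n+1$ nodes. We prove that the stronger procedure $N_+(K,K)$, which may multiply any two linear inequalities derived so far, does not save a single iteration. More generally, for $k\ge2$, let each iteration impose all products of $k$ derived linear inequalities, together with squares times products of variable bounds up to total degree $k$, and then project onto the original variables. We prove that exactly $\lceil n/(k-1)\rceil$ iterations are needed, for all $n$ and $k$.

**1. Introduction.** The semidefinite procedure $N_+$ of Lovász and Schrijver (1991) tightens a relaxation $K$ of a 0-1 program. It multiplies the inequalities valid for $K$ by the bounds $x_i\ge0$ and $1-x_i\ge0$, adds squares of affine functions, and keeps the linear consequences. Stephen and Tunçel (1999) proved that exactly $n$ iterations are needed for matchings in the clique on $2n+1$ nodes.

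Lovász and Schrijver also defined the stronger operator $N_+(K,K)$, in which any two inequalities valid for $K$ may be multiplied. In the matching problem, this lets an iteration multiply odd set inequalities found in earlier iterations. We ask how much the bound $n$ can be improved in this way, or by allowing more than two factors.

The matching polytope has been analyzed for several other procedures. Its disjunctive rank is $n^2$ (Aguilera, Bianchi and Nasini 2004), and its Sherali-Adams rank is $2n-1$ (Mathieu and Sinclair 2009). Au and Tunçel (2016) give bounds for semidefinite versions of the Sherali-Adams and Bienstock-Zuckerberg operators. Potechin (2019), sharpening a theorem of Grigoriev (2001), showed that sums of squares of degree $n$ cannot refute the existence of a perfect matching on $2n+1$ nodes.

These results do not settle our question. Multiplying $k$ derived inequalities can multiply the degree of a proof by $k$, so counting degrees gives only about $\log n/\log k$ iterations. The lower bounds on the size of linear and semidefinite lifts (Rothvoss 2017, OpenAI 2026) do not apply directly either, since $N_+(K,K)$ is not known to inherit a small lift from $K$.

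Products of derived inequalities have been studied on other problems. Grigoriev, Hirsch and Pasechnik (2002) and Worah (2012) proved logarithmic rank lower bounds. Worah also showed that products can help a great deal: without semidefiniteness, they bring the rank of the pigeonhole principle down to about $\log_2 n$. Göös and Pitassi (2018) obtained rank lower bounds $\sigma^{1/2-o(1)}$ for specially constructed formulas of size $\sigma$, in general proof systems of sublogarithmic degree. Sheshadri (2026) bounds the length of refutations by a method that accommodates products of two inequalities, but not of three.

In this paper, we consider a procedure $R_k$ for each $k\ge2$. It uses all products of $k$ linear inequalities valid for the current relaxation, as well as squares times products of variable bounds, up to degree $k$. The procedure $R_2$ is $N_+(K,K)$, and one iteration of $R_k$ is at least as strong as $k-1$ iterations of $N_+$. We prove that $R_k$ needs exactly $\lceil n/(k-1)\rceil$ iterations on the clique with $2n+1$ nodes. Thus the upper bound inherited from $N_+$ cannot be improved for any $n$ or $k$. If the odd set inequalities on at most $2m+1$ nodes are given at the start, where $k-1\le m\le n$, the number is exactly $\lceil (n-m)/(k-1)\rceil$. This remains so if that relaxation is first shrunk arbitrarily close to the matching polytope.

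Stephen and Tunçel follow one explicit point through the iterations. We argue by duality instead. In a derivation of the largest odd set inequality, every term must vanish on all maximum matchings. We classify the products that can do so, and separate them from the inequality by an explicit functional. Working close to a facet is in the spirit of the perturbation arguments of Au and Tunçel (2025) for $N_+$. We rely on Potechin's theorem for the squares and for the first iteration.

**2. Matching polytope and its odd sets.** Let $V$ be a set of $2n+1$ nodes, $n\ge1$, and let $E$ be the edge set of the clique on $V$. We write $\delta(v)$ for the edges of $E$ at $v$, $E(T)$ for the edges inside $T$, and $x(A)$ for $\sum_{e\in A}x_e$. Matchings are identified with their incidence vectors, and $V(M)$ is the set of nodes covered by $M$. For $v\in V$ and for $T\subseteq V$ of odd cardinality, define

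$$
y_v:=1-x(\delta(v)),\qquad s_T:=\frac{|T|-1}{2}-x(E(T)),\qquad s:=s_V=n-x(E).
$$

Let $P:=\{x\in\mathbb R^E: x\ge0,\ y\ge0\}$, and let $P_I$ be the convex hull of the matchings. We write $P(2n+1)$ and $P_I(2n+1)$ when the size matters. By the theorem of Edmonds (1965), $P_I$ consists of the points of $P$ at which every $s_T$ is nonnegative.

It is convenient to add a node $\infty$. Put $W:=V\cup\{\infty\}$, and let $x_{v\infty}$ stand for the function $y_v$. The maximum matchings of $V$ correspond to the perfect matchings of the clique on $W$. Under this correspondence, $x_e$ is the indicator of $e$ for every edge $e$ of $W$.

For a set $K$, let $K^*$ denote the cone of affine functions that are nonnegative on $K$. By Farkas' lemma and the identity $1=y_v+x(\delta(v))$, the cone $P^*$ is generated by the functions $x_e$, where $e$ is an edge of $W$. The cone $P_I^*$ is generated by these and the functions $s_T$.

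The *shores* of an odd set $T\subseteq V$ are the odd sets $T$ and $W\setminus T$. A matching *fills* an odd set $S$ if it has $(|S|-1)/2$ edges inside $S$. A perfect matching of $W$ has $s_T=0$ if and only if exactly one of its edges joins the two shores.

**Lemma 2.1.** *Let $M$ be a matching of $V$, and let $z\in P$ have $z_e=1$ for all $e\in M$. If $M$ fills $T$, then $s_T(z)=0$. If $M$ fills $W\setminus T$, then $s_T(z)=s(z)$.*

**Proof.** The vector $z$ vanishes on the edges outside $M$ that meet $V(M)$. In the first case, every edge inside $T$ meets $V(M)$, so $z(E(T))=(|T|-1)/2$. In the second case, $M$ matches $V\setminus T$ perfectly, since it does not cover $\infty$. Hence $z(E)=z(E(T))+|V\setminus T|/2$. $\square$

**3. Liftings with products of valid inequalities.** Let $Q:=[0,1]^d$. Throughout, $K\subseteq Q$ is compact and convex and contains a 0-1 point, and $k\ge2$ is an integer.

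**Definition 3.1.** A linear functional $L$ on the polynomials of degree at most $k$ belongs to $M_k(K)$ if $L(1)=1$ and

(i) $L((x_i^2-x_i)p)=0$ whenever $\deg p\le k-2$;

(ii) $L(u_1\cdots u_k)\ge0$ for all $u_1,\dots,u_k\in K^*$;

(iii) $L(p^2v_1\cdots v_j)\ge0$ whenever $j\ge0$, $v_1,\dots,v_j\in Q^*$ and $2\deg p+j\le k$.

We call the polynomials in (ii) and (iii) *tests*. The projection is

$$
R_k(K):=\{(L(x_1),\dots,L(x_d)):L\in M_k(K)\},
$$

and $R_k^r$ denotes $r$ iterations. The set $R_k(K)$ is a compact convex subset of $K$ that contains the 0-1 points of $K$. Products of constraints and squares are combined in a similar way, without iteration, by Lasserre, Toh and Yang (2017).

For $k=2$, put $x_0:=1$ and $Y_{ij}:=L(x_ix_j)$. The conditions then say that $Y$ is positive semidefinite, that its diagonal equals its $0$th column, and that $u^TYv\ge0$ for all $u,v\in K^*$. So $R_2(K)=N_+(K,K)$. The operator $N_+$ results from restricting $v$ to $Q^*$. Equivalently, it asks that each column $Y_i$ and each difference $Y_0-Y_i$ lie in the cone generated by $\{1\}\times K$.

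The following lemma is of a standard type; compare Lemma 4.1 of Stephen and Tunçel (1999), and Hong and Tunçel (2008).

**Lemma 3.1.** *Let $\varphi:\mathbb R^{d'}\to\mathbb R^d$ be a map each of whose coordinates is $0$, $1$, or a coordinate of the argument. If $\varphi(K')\subseteq K$, then $\varphi(R_k^r(K'))\subseteq R_k^r(K)$ for all $r$. In particular, $R_k$ is monotone.*

**Proof.** Composition with $\varphi$ takes tests for $K$ to tests for $K'$, and it preserves the form of the polynomials in (i). So if $L'\in M_k(K')$, then $q\mapsto L'(q\circ\varphi)$ belongs to $M_k(K)$. Now iterate. $\square$

**Lemma 3.2.** $R_k(K)\subseteq N_+^{k-1}(K)$.

**Proof.** Let $L\in M_k(K)$. We show by induction on $r\le k-1$ that, for every product $\pi$ of at most $k-1-r$ factors $x_i$ or $1-x_i$, the vector $(L(\pi x_i))_{i=0}^d$ lies in the cone generated by $\{1\}\times N_+^r(K)$.

For $r=0$ this follows from (ii). For $r\ge1$, the matrix $Y_{ij}:=L(\pi x_ix_j)$ is positive semidefinite by (iii), and it has the required diagonal by (i). The induction hypothesis applies to $Y_i$ and $Y_0-Y_i$, which proves the claim. Finally, take $r=k-1$ and $\pi=1$. $\square$

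**4. Construction of a separating functional.** We return to the clique on $V$. For a polynomial $q$ of degree at most $n$ and $t\in\{0,\dots,n\}$, let $\bar q(t)$ be the average of $q$ over the matchings with $n-t$ edges. Thus $\bar s(t)=t$.

On matchings, every monomial agrees with $0$ or with $x_M:=\prod_{e\in M}x_e$ for some matching $M$. If $|M|=i$, then $\overline{x_M}(t)$ is $\binom{n-t}{i}$ divided by the number of matchings with $i$ edges. So $\bar q$ extends uniquely to a polynomial of degree at most $n$, which depends only on the values of $q$ on matchings. Define $\Phi(q):=\bar q(-1/2)$. Then $\Phi(1)=1$ and

$$
\Phi(x_M)=\frac1{2n(2n-2)\cdots(2n-2|M|+2)}.\tag{1}
$$

This is the functional used by Potechin. The next statement is his Theorem 1.2, in the form given by Example 3.4 and Corollary 3.10 of the arXiv version.

**Theorem 4.1.** (Potechin (2019)). *If $2\deg p\le n$, then $\Phi(p^2)\ge0$.*

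**Lemma 4.1.** (a) *If $\deg q\le n-1$, then $\Phi(y_vq)=0$ for all $v\in V$.*

(b) *If $v_1,\dots,v_j\in P^*$ and $2\deg p+j\le n$, then $\Phi(p^2v_1\cdots v_j)\ge0$.*

**Proof.** For (a), we may take $q=x_M$. If $M$ covers $v$, then $y_vx_M$ vanishes on matchings. Otherwise it agrees on matchings with $x_M-\sum_w x_{M\cup\{vw\}}$, where $w$ runs over the other $2n-2|M|$ uncovered nodes of $V$. Now use (1).

For (b), expand each $v_i$ in the generators of $P^*$. By (a), it suffices to consider $p^2x_M$ for a matching $M$ of $V$ with $|M|\le j$. Obtain $p'$ from $p$ by substituting $1$ for the edges of $M$ and $0$ for the other edges meeting $V(M)$. By (1),

$$
\Phi(p^2x_M)=\Phi(x_M)\,\Phi'(p'^2),
$$

where $\Phi'$ is the functional of the clique on $V\setminus V(M)$. Since $2\deg p'\le n-|M|$, Theorem 4.1 shows that this is nonnegative. $\square$

The functional $\Phi$ can be negative on products of odd set inequalities; for example, $\Phi(s^3)=-1/8$. We correct it by adding a positive measure on the smaller matchings. Let $\gamma_t:=4^{-t}\binom{2t}{t}$. Then $\sum_{t\ge0}\gamma_t\xi^t=(1-\xi)^{-1/2}$, and

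$$
\sum_{t\ge1}\frac{\gamma_t}{t}=\int_0^1\frac{(1-\xi)^{-1/2}-1}{\xi}\,d\xi=2\ln2.\tag{2}
$$

For $\deg q\le n$, define

$$
\Lambda(q):=4\Phi(q)+\sum_{t=1}^n\frac{\gamma_t}{t^2}\,\bar q(t).
$$

**Lemma 4.2.** *Let $n\ge2k-1$.*

(a) *For every edge $g$ of $W$, we have $\Lambda((1-x_g)s)<0$.*

(b) *If $q$ is nonnegative on matchings and $\Phi(q)\ge0$, then $\Lambda(q)\ge0$.*

(c) *If $h$ is a product of $k-1$ members of $P_I^*$, then $\Lambda(s^2h)\ge0$.*

**Proof.** Note that $n\ge k+1\ge3$, so $\Lambda$ is defined on the polynomials in (a) and (c). Part (b) is immediate.

For $q=(1-x_g)s$ we have $\bar q(t)=t(1-\overline{x_g}(t))$. This is at most $t$ for $t=1,\dots,n$. Since $\Phi(x_g)\in\{0,1/(2n)\}$, equation (2) gives

$$
\Lambda(q)\le-2+\frac1n+2\ln2<0.
$$

This proves (a). For (c), we have

$$
\Lambda(s^2h)=\bar h(-1/2)+\sum_{t=1}^n\gamma_t\,\bar h(t).\tag{3}
$$

A uniformly random matching with $n-t$ edges can be obtained by choosing a random maximum matching $M_0$ and deleting $t$ of its edges at random. The subsets of $M_0$ form a cube. On this cube, each factor of $h$ is a nonnegative combination of $1$ and the functions $x_e$ and $1-x_e$, $e\in M_0$.

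Hence, on the cube, $h$ is a nonnegative combination of indicators of events of the form "$i$ given edges are deleted and $m$ other given edges are kept," with $i+m\le k-1$. As a function of $t$, the probability of such an event is a positive multiple of

$$
H(t):=\binom ti\binom{n-t}{m}.
$$

So $\bar h$ is a nonnegative combination of these polynomials. It suffices to show that the right-hand side of (3) is nonnegative with $H$ in place of $\bar h$.

We have $H(-1/2)=(-1)^i\gamma_i\binom{n+1/2}{m}$, so we may assume that $i$ is odd. Multiply the two series

$$
\sum_{t}\gamma_t\binom ti\xi^t=\frac{\gamma_i\,\xi^i}{(1-\xi)^{i+1/2}},\qquad
\sum_t\binom tm\xi^t=\frac{\xi^m}{(1-\xi)^{m+1}},
$$

and take the coefficient of $\xi^n$. With $l:=n-i-m$, this yields

$$
\sum_{t=1}^n\gamma_tH(t)=\gamma_i\binom{n+1/2}{l}.
$$

Since $2m+i\le2k-3\le n$, we have $l\ge m$. Since $m+l\le n$,

$$
\binom{n+1/2}{l}\Big/\binom{n+1/2}{m}=\prod_{c=m+1}^{l}\frac{n+3/2-c}{m+l+1-c}\ge1 .
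$$

This proves (c). $\square$

**5. Construction of fractional points for product liftings.** We need two combinatorial lemmas. The first limits the ways in which a short product of generators of $P_I^*$ can vanish on the maximum matchings.

**Lemma 5.1.** *Let $n\ge2k-1$. Let $M$ be a matching of $W$, let $g\notin M$ be an edge of $W$, and let $T_1,\dots,T_j\subseteq V$ be odd sets, where $|M|+j\le k$. Suppose that $M$ fills no shore of any $T_i$. Then some perfect matching of $W$ contains $M$, avoids $g$, and has $s_{T_i}>0$ for all $i$.*

**Proof.** Let $2w:=2n+2-2|M|$, and extend $M$ to a perfect matching of $W$ uniformly at random. The extension contains $g$ with probability at most $1/(2w-1)$.

Fix $i$, and let $c$ be the number of edges of $M$ that join the shores of $T_i$. If $c\ge2$, then $s_{T_i}>0$ for every extension.

If $c=1$, the shores have $2a$ and $2b$ uncovered nodes. Here $a,b\ge1$, because neither shore is filled. The probability that $s_{T_i}=0$ is

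$$
\frac{(2a-1)!!\,(2b-1)!!}{(2w-1)!!}\le\frac1{2w-1}.
$$

If $c=0$, the shores have $2a+1$ and $2b+1$ uncovered nodes, again with $a,b\ge1$. The probability is

$$
\frac{(2a+1)!!\,(2b+1)!!}{(2w-1)!!}\le\frac3{2w-1}.
$$

In both cases we used that, for fixed $a+b$, the numerator is largest when $\min\{a,b\}=1$.

The probabilities of the bad events therefore sum to at most $(3j+1)/(2w-1)$. Moreover,

$$
2w-1\ge 4k-1-2(k-j)=2k+2j-1\ge3j+1 .
$$

We are done unless equality holds throughout, which forces $j=k=2$, $n=3$ and $M=\emptyset$. In that case each $T_i$ has a shore with three nodes, and $s_{T_i}=0$ exactly when the matching has an edge inside this triple. Two triples contain either a common edge or two disjoint edges, one in each. So two of the bad events intersect, and their union has probability less than one. $\square$

**Lemma 5.2.** *Let $U$ be a set of at least $3l+4$ nodes that includes $\infty$. Let $D_0,\dots,D_l\subseteq U$, with $|D_0|\le2$ and $|D_i|\le3$ for $i\ge1$. Call an edge forbidden if it lies inside some $D_i$. Then $U\setminus\{\infty\}$ has a matching of $l$ edges, none of them forbidden, that meets all but at most one of the forbidden edges.*

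**Proof.** We use induction on $l$. The case $l=0$ is clear. For $l\ge1$, we may enlarge the sets so that $|D_0|=2$ and $|D_i|=3$ for $i\ge1$. Choose $b\in D_0\setminus\{\infty\}$.

If $b\in D_i$ for some $i\ge1$, choose a node $a\ne\infty$ outside all the sets. This is possible because they cover at most $3l+2$ nodes. Otherwise, choose $a\in D_1\setminus(D_0\cup\{\infty\})$. This is possible because $b\notin D_1$. In both cases the edge $ab$ is not forbidden.

Delete $a$ and $b$. Now $D_0$ contains no edge, and one of $D_1,\dots,D_l$ has at most two nodes. Let this set take the role of $D_0$, apply the induction hypothesis, and add $ab$ to the resulting matching. $\square$

The edge left over in Lemma 5.2 is the reason for the following strengthening of the condition $K\ne P_I$.

**Definition 5.1.** A set $K\subseteq P$ is *loose* if, for every edge $g$ of $W$, it contains a point $z$ with $x_g(z)=0$ and $s(z)<0$.

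Let $M$ be a matching of $V$, and let $z$ be a point of the polytope $P$ of the clique on $V\setminus V(M)$. We write $z^M$ for the extension of $z$ by $1$ on $M$ and by $0$ on the other new edges. Then $z^M\in P(2n+1)$. The extension preserves the value of $s$, taken in the respective cliques. It also preserves $x_g$ for every edge $g$ of $W\setminus V(M)$.

**Lemma 5.3.** *Let $n\ge2k-1$ and $P_I\subseteq K\subseteq P$. Suppose that $\{z:z^M\in K\}$ is loose for every matching $M$ of $V$ with $k-1$ edges. Let $g$ be an edge of $W$, and let $q$ be a test for $K$ such that $(1-x_g)q$ vanishes on all maximum matchings. Then $\Lambda((1-x_g)q)\ge0$.*

**Proof.** We have $1-x_g\in P^*$, $Q^*\subseteq P^*$ and $k+1\le n$. So for tests of type (iii), the claim follows from Lemmas 4.1(b) and 4.2(b).

Now let $q=u_1\cdots u_k$ with $u_i\in K^*\subseteq P_I^*$. Write each $u_i$ as a combination, with positive coefficients, of a set $\mathcal F_i$ of the generators $x_e$ and $s_T$. These generators need not be valid for $K$. The polynomial $(1-x_g)q$ is a positive combination of the products

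$$
\rho=(1-x_g)f_1\cdots f_k,\qquad f_i\in\mathcal F_i .\tag{4}
$$

All of them are nonnegative on matchings. Hence *every product (4) vanishes on all maximum matchings*. We fix one such $\rho$ and show that $\Lambda(\rho)\ge0$.

If $\rho$ vanishes on all matchings, or has a factor $y_v$, then $\Phi(\rho)=0$ and Lemma 4.2(b) applies. Assume that neither holds. Then the edges whose variables occur among the $f_i$ form a matching $M$ of $V$ with $g\notin M$. Every other $f_i$ is some $s_T$, and by Lemma 2.1, $M$ does not fill $T$.

Call such a factor *large* if $M$ fills $W\setminus T$. By Lemma 5.1, at least one factor is large. By Lemma 2.1, a large factor agrees with $s$ on the matchings that contain $M$. So if two factors are large, then $\rho$ agrees on all matchings with $s^2h$, where $h$ is the product of $1-x_g$ and the other $k-2$ factors. In this case Lemma 4.2(c) applies.

It remains to rule out the case of exactly one large factor, say $f_1$. We do so by finding a point of $K$ at which $u_1$ is negative.

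Let $s_{T_1},\dots,s_{T_j}$ be the other odd set factors. The matching $M$ fills none of their shores. Put $l:=k-1-|M|\ge j$ and $U:=W\setminus V(M)$. Then

$$
|U|\ge2k+2+2l\ge3l+4 .
$$

If $j\ge1$, then $|U|\ge7$, so at most one shore of $T_i$ has three or fewer nodes in $U$. Let $D_i$ be the intersection of that shore with $U$, or $\emptyset$ if there is no such shore. Let $D_0$ be the set of ends of $g$ in $U$, and put $D_i:=\emptyset$ for $j<i\le l$. These sets define forbidden edges as in Lemma 5.2.

For every $f\in\mathcal F_1$, the product $(1-x_g)ff_2\cdots f_k$ vanishes on all maximum matchings. Lemma 5.1 therefore gives the following.

(A) If $f=s_T$, then $M$ fills a shore of $T$.

(B) If $f=x_e$, then $e\notin M$. If, in addition, $e$ lies inside $U$, then $e$ is forbidden.

For (A), apply the lemma to $M$ and $T,T_1,\dots,T_j$. For the first part of (B), apply it to $M$ and $T_1,\dots,T_j$. For the second part, we may assume that $e\ne g$, and we apply it to $M\cup\{e\}$ and $T_1,\dots,T_j$. It shows that $M\cup\{e\}$ fills a shore $S$ of some $T_i$. Since $M$ does not fill $S$, the edge $e$ lies inside $S$, and $M$ has $(|S|-3)/2$ edges inside $S$. Thus $|S\cap U|\le3$, and $e$ lies inside $D_i$.

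Let $M'$ be the matching given by Lemma 5.2. Then $M^*:=M\cup M'$ is a matching of $V$ with $k-1$ edges. Let $g'$ be the forbidden edge that $M'$ does not meet. If there is none, let $g'$ be any edge of $W\setminus V(M^*)$. By hypothesis, $K$ contains a point $z$ that equals $1$ on $M^*$ and has $x_{g'}(z)=0$ and $s(z)<0$.

By (B), if $x_e\in\mathcal F_1$, then either $e=g'$, or $e$ meets $V(M^*)$ without belonging to $M^*$. In both cases $x_e(z)=0$. By (A) and Lemma 2.1, every $s_T\in\mathcal F_1$ takes the value $0$ or $s(z)$ at $z$, and $f_1(z)=s(z)<0$. Hence $u_1(z)<0$, which contradicts $u_1\in K^*$. $\square$

**Lemma 5.4.** *If $n$ and $K$ satisfy the hypotheses of Lemma 5.3, then $R_k(K)$ is loose.*

**Proof.** The hypotheses require only $P_I$ and finitely many further points to lie in $K$. By monotonicity, we may replace $K$ by their convex hull, which is a polytope.

Fix an edge $g$ of $W$, and let $\Omega$ be the set of matchings of $V$ on which $x_g=0$. Let $C\subseteq\mathbb R^\Omega$ be the convex cone generated by the restrictions of the tests to $\Omega$.

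We first check that $C$ is closed. Since $K^*$ and $Q^*$ are finitely generated, $C$ is generated by functions $\pi p^2$. Here $\pi$ runs over a finite set of nonnegative functions on $\Omega$, and $p$ runs over a linear space that depends on $\pi$. For fixed $\pi$, the generators whose values sum to one are the squares of the unit vectors in the space of functions $\sqrt\pi\,p$. So $C$ is generated by a compact subset of the probability simplex, and it is closed.

Next, $s|_\Omega\notin C$. Otherwise there are tests $q_\alpha$ such that

$$
(1-x_g)s=\sum_\alpha(1-x_g)q_\alpha
$$

on all matchings. The summands are nonnegative on matchings, and the left-hand side vanishes on the maximum matchings. So Lemma 5.3 applies to each summand. It gives $\Lambda((1-x_g)s)\ge0$, contrary to Lemma 4.2(a).

Hence some linear functional $\ell$ on $\mathbb R^\Omega$ is nonnegative on $C$ and negative at $s|_\Omega$. Put $L(q):=\ell(q|_\Omega)$. Then $L$ satisfies (i), (ii) and (iii), and we have $L(x_g)=0$ and $L(s)<0$. Since $0\le L(x_e)\le L(1)$ for all $e\in E$ and $L(s)\ne0$, we have $L(1)>0$. The projection of $L/L(1)$ is the required point. $\square$

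**6. Analysis of the product liftings for the matching problem.** For $0\le m\le n$, let $P^{[m]}$ be the set of points of $P$ that satisfy $s_T\ge0$ whenever $|T|\le2m+1$. Thus $P^{[0]}=P$ and $P^{[n]}=P_I$.

The upper bound argument of Lovász and Schrijver, as used by Stephen and Tunçel, gives $N_+(P^{[m]})\subseteq P^{[m+1]}$ for $m<n$. Indeed, if $|T|=2m+3$, then

$$
(m+1)s_T=s_T^2+\sum_{e\in E(T)}x_es_T,
$$

and $s_T\ge0$ holds on the face $x_e=1$ of $P^{[m]}$ for each $e\in E(T)$. By Lemma 3.2, it follows that

$$
R_k^r(P^{[m]})=P_I\quad\text{whenever } m+r(k-1)\ge n.\tag{5}
$$

**Theorem 6.1.** *For all integers $n\ge1$, $k\ge2$ and $r\ge0$,*

$$
R_k^r(P(2n+1))=P_I(2n+1)\quad\text{if and only if}\quad r\ge\frac{n}{k-1}.
$$

*In particular, the procedure $N_+(K,K)$ needs exactly $n$ iterations.*

**Proof.** Sufficiency is (5) with $m=0$. Necessity is clear for $r=0$. For $r\ge1$, put $n_r:=r(k-1)+1$. We prove by induction that $R_k^r(P(2n_r+1))$ is loose.

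For $r=1$ we have $n_1=k$. The functional $\Phi$ satisfies (i), because it depends only on values on matchings. It satisfies (ii) and (iii) by Lemma 4.1(b). So the point with all coordinates $1/(2k)$ lies in $R_k(P(2k+1))$. It has $s=-1/2$, and $y_v=0$ for all $v$. By Lemma 3.1, it stays in $R_k(P(2k+1))$ when any one coordinate is set to zero. The new point has $s=-1/2+1/(2k)<0$. Hence $R_k(P(2k+1))$ is loose.

Suppose that the claim holds for $r$, and let $K:=R_k^r(P(2n_{r+1}+1))$. We have $n_{r+1}\ge2k-1$. Lemma 3.1, applied to the maps $z\mapsto z^M$, shows that $K$ satisfies the hypotheses of Lemma 5.3. By Lemma 5.4, $R_k(K)$ is loose, and the claim follows.

Finally, suppose that $r(k-1)<n$, that is, $n\ge n_r$. Take a point of $R_k^r(P(2n_r+1))$ with $s<0$, and extend it by a matching on $2(n-n_r)$ new nodes. By Lemma 3.1, the result lies in $R_k^r(P(2n+1))$. It is not in $P_I(2n+1)$. $\square$

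Lemma 5.4 uses only the sign of the violations and not their size. So the count is not an effect of starting far from $P_I$.

**Theorem 6.2.** *Let $k\ge2$, $k-1\le m\le n$ and $0<\varepsilon\le1$. Started from*

$$
K(2n+1):=(1-\varepsilon)P_I(2n+1)+\varepsilon P^{[m]}(2n+1),
$$

*the procedure $R_k$ needs exactly $\lceil (n-m)/(k-1)\rceil$ iterations to reach $P_I(2n+1)$.*

**Proof.** The upper bound follows from (5) and monotonicity.

On $2m+3$ nodes, the point with all coordinates $1/(2m+2)$ lies in $P^{[m]}$. It has $s=-1/2$, and $y_v=0$ for all $v$. Setting one coordinate to zero keeps it in $P^{[m]}$, and keeps $s<0$ because $m\ge1$. So $P^{[m]}(2m+3)$ is loose. Every edge of $W$ is avoided by some perfect matching, so $K(2m+3)$ is loose as well.

The maps $z\mapsto z^M$ preserve membership in $P_I$. They also preserve membership in $P^{[m]}$, since for $|T|\le2m+1$,

$$
z^M(E(T))\le\left\lfloor\frac{|T\setminus V(M)|}2\right\rfloor+\left\lfloor\frac{|T\cap V(M)|}2\right\rfloor\le\left\lfloor\frac{|T|}2\right\rfloor .
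$$

Hence they preserve membership in $K$. As $m+k\ge2k-1$, Lemmas 3.1 and 5.4 show by induction that $R_k^r(K(2n+1))$ is loose for $n=m+1+r(k-1)$. Extending by a matching gives $R_k^r(K(2n+1))\ne P_I(2n+1)$ whenever $n>m+r(k-1)$. $\square$

Two questions are left open. First, Stephen and Tunçel show that the uniform fractional perfect matching survives $n-1$ iterations of $N_+$. After the first iteration, our points violate the odd set inequality by an amount that we have not estimated, so we do not determine the integrality gap. Second, for $k\ge3$, Definition 3.1 does not multiply nonconstant squares by derived inequalities. We do not know whether Theorem 6.1 remains true when such terms are added. For $k=2$ they do not arise.

## References

Aguilera, N. E., S. M. Bianchi, G. L. Nasini. 2004. Lift and project relaxations for the matching and related polytopes. *Discrete Appl. Math.* 134 193-212.

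Au, Y. H., L. Tunçel. 2016. A comprehensive analysis of polyhedral lift-and-project methods. *SIAM J. Discrete Math.* 30 411-451.

Au, Y. H., L. Tunçel. 2025. Stable set polytopes with rank $|V(G)|/3$ for the Lovász-Schrijver SDP operator. arXiv:2501.07413.

Edmonds, J. 1965. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bureau of Standards* 69B 125-130.

Göös, M., T. Pitassi. 2018. Communication lower bounds via critical block sensitivity. *SIAM J. Comput.* 47 1778-1806.

Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259 613-622.

Grigoriev, D., E. A. Hirsch, D. V. Pasechnik. 2002. Complexity of semialgebraic proofs. *Moscow Math. J.* 2 647-679.

Hong, S.-P., L. Tunçel. 2008. Unification of lower-bound analyses of the lift-and-project rank of combinatorial optimization polyhedra. *Discrete Appl. Math.* 156 25-41.

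Lasserre, J. B., K.-C. Toh, S. Yang. 2017. A bounded degree SOS hierarchy for polynomial optimization. *EURO J. Comput. Optim.* 5 87-117.

Lovász, L., A. Schrijver. 1991. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.* 1 166-190.

Mathieu, C., A. Sinclair. 2009. Sherali-Adams relaxations of the matching polytope. *Proc. 41st ACM Symposium on Theory of Computing* 293-302.

OpenAI. 2026. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

Potechin, A. 2019. Sum of squares lower bounds from symmetry and a good story. *Proc. 10th Innovations in Theoretical Computer Science Conference*. arXiv:1711.11469.

Rothvoss, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* 64(6).

Sheshadri, K. 2026. Exponential lower bounds for DAG-like Lovász-Schrijver proofs with squares. arXiv:2607.23471.

Stephen, T., L. Tunçel. 1999. On a representation of the matching polytope via semidefinite liftings. *Math. Oper. Res.* 24 1-7.

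Worah, P. 2012. Rank bounds for a hierarchy of Lovász and Schrijver. Electronic Colloquium on Computational Complexity, Report TR12-003.
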